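# A Short Proof of NP-Completeness for Planning with Learned Binarized Neural Network Transition Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Say, Devriendt, Nordström and Stuckey that plan existence is *NP*-complete when transitions are given by a fully connected, batch normalized binarized neural network (BNN). As their proof does implicitly, we count the planning horizon in unary. We give a shorter proof, in which each neuron is a Hamming ball and a single layer of such balls recognizes the vertex covers of a given size. The reduction needs no duplicated inputs, no global constraints and no hidden layer. Separately, we show that the problem with global constraints is *PSPACE*-hard if the horizon is written in binary.

**Keywords:** automated planning · binarized neural networks · computational complexity · vertex cover · Hamming distance

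## 1 Introduction

An automated planner needs a model of how actions change the world. When no such model is available, one can train a binarized neural network (BNN) [5] on observed transitions and then search for a plan in the learned model [9]. Say, Devriendt, Nordström and Stuckey [8] proved that deciding whether such a plan exists is *NP*-complete, where the horizon is counted in unary.

The difficulty in this theorem is that the network is fully connected and every weight is $+1$ or $-1$. A neuron that should check three variables of a formula cannot ignore the others. The proof in [8], a reduction from 3-SAT, therefore makes two copies of each variable and ties them together with a global constraint. Opposite weights cancel the copies wherever the variable is not wanted, and a further layer takes the conjunction of the clauses.

In this paper we show that nothing has to be cancelled. Once the *number* of active inputs is fixed, the inputs that a neuron should ignore can all be given the same weight, because their total contribution is determined by the remaining inputs. Two neurons suffice to fix this number. The result is a reduction from Vertex Cover whose correctness is a one-line calculation.

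Section 2 defines the problem. Section 3 contains the whole proof, followed by an example and two variations. Section 4, on which the proof does not depend, justifies the convention on the horizon. Section 5 discusses earlier work and concludes.

## 2 Planning with Learned BNN Transition Models

We recall the planning problem and the network architecture of [8], making the input encoding explicit.

### 2.1 Problem Definition

A *learned planning problem* $\tilde\Pi=\langle S,A,C,\tilde T,V,G,R,H\rangle$ has binary state variables $S=\{s_1,\dots,s_n\}$ and binary action variables $A=\{a_1,\dots,a_m\}$. The global function $C$ and the goal function $G$ are finite conjunctions of rational linear constraints, over $S\cup A$ and over $S$ respectively. The transition function $\tilde T:\{0,1\}^{n+m}\to\{0,1\}^n$ is a BNN, $V\in\{0,1\}^n$ is the initial state, and $H\ge1$ is the horizon. The reward function $R$ has no effect on feasibility, and we take $R=0$ in our constructions.

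A *plan*, or feasible solution, is a sequence $\bar A^1,\dots,\bar A^H\in\{0,1\}^m$ for which the states
$$\bar S^1=V,\qquad \bar S^{t+1}=\tilde T(\bar S^t,\bar A^t)$$
satisfy $C(\bar S^t,\bar A^t)$ for all $t\in\{1,\dots,H\}$, as well as $G(\bar S^{H+1})$.

Except in Section 4, $H$ is written in unary. This convention is implicit in [8], where checking a plan takes time proportional to the value of $H$.

### 2.2 Binarized Neural Networks

A BNN has layers $J(1),\dots,J(L)$ of neurons. Each neuron outputs $+1$, in which case it is *active*, or $-1$. We identify the input layer $J(1)$ with $S\cup A$, so that a variable is active when its value is 1. The output layer $J(L)$ has one neuron per state variable and gives the next state in the same way.

The network is *fully connected*: a neuron in layer $l\ge2$ has a weight $w_i\in\{-1,+1\}$ for every $i\in J(l-1)$. From the outputs $y_i$ of that layer it computes a weighted sum and its *batch normalization*,
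$$\Delta=\sum_{i\in J(l-1)}w_iy_i,\qquad x=\frac{\Delta-\mu}{\sqrt{\sigma^2+\epsilon}}\,\gamma+\beta,$$
and it is active if and only if $x\ge0$. Each neuron has its own rational parameters $\mu,\sigma^2,\epsilon,\gamma,\beta$, with $\sigma^2+\epsilon>0$.

## 3 Theoretical Results

The only outside fact used in the proof is the *NP*-completeness of Vertex Cover [6]: given a simple graph on $m$ vertices and an integer $0\le k\le m$, decide whether some set of $k$ vertices meets every edge. Asking for exactly $k$ or at most $k$ vertices makes no difference, since a superset of a cover is a cover. We treat edges as two-element sets and write $\oplus$ for symmetric difference.

The first sentence of the following theorem is Theorem 1 of [8].

**Theorem 1.** *Deciding whether a learned planning problem with a fully connected, batch normalized BNN and a unary horizon has a plan is NP-complete. It remains so when $H=1$, there are no global constraints, the BNN has no hidden layer, and the goal is a single state.*

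*Proof.* For membership in *NP*, guess the $mH$ action bits, evaluate the network $H$ times, and check $C$ and $G$. Each activation test reads $(\Delta-\mu)\gamma+\beta\sqrt{\sigma^2+\epsilon}\ge0$, and is decided exactly in polynomial time by comparing the signs and squares of the two terms.

For hardness, we first express Hamming balls as neurons. Let $P$ be a subset of a layer of $d$ neurons, and let $\rho$ be an integer. Define $N(P,\rho)$ to be the neuron in the next layer with weight $+1$ on $P$, weight $-1$ everywhere else, and parameters $\mu=d-2\rho$, $\sigma^2=\epsilon=\frac12$, $\gamma=1$, $\beta=0$. If $X$ is its set of active inputs, then $w_iy_i=-1$ exactly when $i\in X\oplus P$. Hence $\Delta=d-2|X\oplus P|$, and since $x=\Delta-\mu$,
$$N(P,\rho)\text{ is active}\iff |X\oplus P|\le\rho. \tag{1}$$

Given a graph $(A,E)$ on $m$ vertices and an integer $0\le k\le m$, construct the following planning problem in polynomial time.

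1. The action variables are the vertices $A$, and there are $|E|+2$ state variables.
2. The BNN has $L=2$. Its output neurons are $N(\emptyset,k)$, $N(A,m-k)$, and $N(e,k)$ for each $e\in E$.
3. The initial state is all zeros, the goal state is all ones, $H=1$, and $C$ is always true.

Let $X\subseteq A$ be the set of executed actions. As the initial state is zero, $X$ is also the set of active inputs. By (1), the first two output neurons are both active if and only if $|X|\le k$ and $m-|X|\le m-k$, that is, $|X|=k$. In that case
$$|X\oplus e|=k+2-2|X\cap e|,$$
so $N(e,k)$ is active if and only if $X$ meets $e$. The plans are therefore exactly the vertex covers of size $k$. $\square$

*Example 1.* Take the path with edges $\{a_1,a_2\}$ and $\{a_2,a_3\}$, and let $k=1$. There are four state variables, so $d=7$. Each state input has value $-1$ and weight $-1$, so together they add 4 to every weighted sum.

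| Neuron | Weights on $a_1,a_2,a_3$ | $\mu$ | $\Delta$ for $X=\{a_2\}$ | $\Delta$ for $X=\{a_1\}$ |
|---|---|---|---|---|
| $N(\emptyset,1)$ | $-1,-1,-1$ | 5 | 5 | 5 |
| $N(A,2)$ | $+1,+1,+1$ | 3 | 3 | 3 |
| $N(\{a_1,a_2\},1)$ | $+1,+1,-1$ | 5 | 5 | 5 |
| $N(\{a_2,a_3\},1)$ | $-1,+1,+1$ | 5 | 5 | 1 |

The cover $\{a_2\}$ gives $\Delta\ge\mu$ in every row and is a plan. The set $\{a_1\}$ fails at the edge it leaves uncovered. $\square$

The next two remarks show that the simplification depends neither on having many state variables nor on starting from Vertex Cover.

*Remark 1 (One state variable).* The instances in [8] have one state variable and one hidden layer. To obtain this shape, keep a single state variable with initial value 0 and goal value 1. Use the neurons of step 2, now with $d=m+1$, as the hidden layer $J(2)$, and add the output neuron $N(J(2),0)$. By (1), it is active exactly when all of $J(2)$ is. The plans are unchanged, and there are still no global constraints.

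*Remark 2 (Starting from SAT).* Given a CNF formula on $z_1,\dots,z_r$, use the standard encoding by literals: let $A$ be the set of all $2r$ literals, and let $k=r$. Replace the edge neurons by $N(F,k+|F|-2)$, where $F$ ranges over the clauses and the pairs $\{z_i,\neg z_i\}$. When $|X|=k$ we have $|X\oplus F|=k+|F|-2|X\cap F|$, so this neuron is active exactly when $X$ meets $F$. A set of $r$ literals that meets all $r$ pairs is a truth assignment. The plans are therefore the satisfying assignments.

## 4 Horizon Encoding

We now check that the unary convention loses nothing: with a binary horizon, membership in *NP* would imply $NP=PSPACE$.

**Proposition 1.** *If $H$ is written in binary and global constraints are allowed, deciding whether a plan exists is PSPACE-hard.*

*Proof.* Fix a deterministic one-tape Turing machine that decides a language in polynomial space, and regard a halting configuration as its own successor. We use the usual tableau encoding, with the control state attached to the scanned cell. On a given input, configurations are words of polynomial length $p$ over a fixed alphabet $\Gamma$, beginning and ending with a marker $\#$. For $1<i<p$, letter $i$ of the successor is a fixed function $f$ of the current letters $i-1$, $i$ and $i+1$.

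Introduce variables $s_{i,c}$ and $a_{i,c}$ for $1\le i\le p$ and $c\in\Gamma$, each meaning that position $i$ holds letter $c$. Let $V$ encode the initial configuration. Let $C$ consist of $a_{1,\#}=a_{p,\#}=1$, the equations $\sum_c a_{i,c}=1$ for all $i$, and the inequalities
$$s_{i-1,b}+s_{i,c}+s_{i+1,c'}\le 2+a_{i,f(b,c,c')}\qquad(1<i<p,\ \ b,c,c'\in\Gamma).$$
The BNN has $L=2$, and the output neuron for $s_{i,c}$ is $N(\{a_{i,c}\},2p-1)$.

If the state encodes a configuration of the run, then $C$ admits exactly one action vector, namely the encoding of its successor. The set $X$ of active inputs then has size $2p$. Thus $|X\oplus\{a_{i,c}\}|$ is $2p-1$ if $a_{i,c}=1$, and $2p+1$ otherwise. By (1), the network copies the action vector into the next state, so each time step simulates one step of the machine.

The machine halts within $H=|\Gamma|^p$ steps, and this number has $O(p)$ bits. Let $G$ be the constraint $\sum s_{i,c}\ge1$, summed over all $i$ and all letters $c$ that carry the accepting state. A plan exists if and only if the machine accepts. $\square$

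## 5 Related Work, Conclusions and Future Work

We have given a short proof of the *NP*-completeness theorem of Say et al. [8], whose argument is the only earlier proof of it known to us. The membership argument is theirs, with the treatment of the square root spelled out. Our hardness argument dispenses with their duplicated variables, their equality constraints, their three-case rule for the weights, their choice of a bias that tolerates the state input, and their conjunction layer. Every neuron follows the same rule and is analysed by (1). One could make the problem hard for a trivial reason by writing clauses directly into $C$, but that would say nothing about BNNs. In the reduction for Theorem 1, $C$ is empty and the goal is one fixed state, so all of the hardness lies in the network.

Related reductions are known for network verification. Cheng et al. [1] reduce 3-SAT to a single BNN layer with all outputs prescribed, which is also the layout used here. Goyal and Dutta [4] reduce SAT using gadgets for the Boolean connectives. Both constructions omit the connections between a clause and the variables that do not occur in it. Nguyen [7] reduces Vertex Cover to the verification of ReLU networks, with one output per edge and one for the size of the cover, and also uses zero weights. None of these constructions is fully connected with weights $\pm1$.

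Identity (1) is the familiar XNOR-and-count description of a binarized neuron [1, 5]. Frances and Litman [3] proved that it is *NP*-complete to decide whether a set of binary words fits in a Hamming ball of a given radius. Together with (1), their theorem also gives the hardness in Theorem 1. That route only moves the work into their reduction, which doubles coordinates as [8] does and needs a family of auxiliary words to enforce the doubling. Here the radii may differ, and two auxiliary balls, centred at $\emptyset$ and $A$, are enough. The all-zero and all-one words also serve as auxiliary points in a hardness proof of Eiben et al. [2] for hypersphere classification, which builds on [3].

Our reduction uses the freedom that batch normalization gives in choosing thresholds, and Proposition 1 uses global constraints. A natural next step is to look for equally short arguments when all neurons must share one threshold, or when the horizon is binary and $C$ is empty.
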